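\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\VU}{V^{UCB}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{The Price of Frequent New Product Launches:\\
Minimax Regret for the Sequential Multinomial Logit Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a seller who displays products in tiers and must learn customers' preferences while her catalog keeps growing. For this sequential multinomial logit (SMNL) bandit with $K$ products and $T$ customers, Cao and Sun (2019) proved a regret bound of order $\sqrt{KT\log(KT)}+K\log^2(KT)$, plus the cost of a minimum learning criterion. We remove the dependence on $K$ from the first two terms. If products are launched on at most $L$ dates, then for any fixed number of tiers our algorithm replaces them by $\sqrt{T\log(2L)}+\min\{L\log^2T,\sqrt T\log T\}$. This is $O(\sqrt T\log T)$ for every catalog and every launch schedule. We also prove a lower bound of order $\sqrt{T\log(2L)}$. The two bounds match up to a constant when $L\le\sqrt T/\log^{3/2}T$, and up to a factor $\sqrt{\log T}$ otherwise. Lastly, we sharpen the cost of the minimum learning criterion.
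\end{abstract}

\section{Introduction}
An online catalog is never finished. Each launch brings products without a sales history, and it also changes which of the older products deserve to be shown. A seller who launches often may therefore fear that she is always starting over. How fast must her cost of learning grow with the number of products and the number of launches?

\citet{cao2019} introduced the \emph{SMNL bandit} to study this situation. A customer inspects tiers of products one after another and stops at her first purchase. New products arrive during the selling horizon, and a ``minimum learning criterion'' asks that each of them be sampled $M$ times. Their main theorem (Theorem 6.3 in the arXiv version) bounds the regret with two tiers by
\begin{equation}\label{e.old}
CK\log^2(KT)+C\sqrt{TK\log(KT)}+M\sum_i v_i(r_{max}-r_i),
\end{equation}
where $r_i$ and $v_i$ are the profit and the valuation of product $i$. The bound gives no information once the catalog is comparable in size to the number of customers.

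We will show that the seller can do much better. She only needs to know, for each tier and each profit level, the total valuation of the products above that level. Errors in these totals can be averaged over the levels, and the errors due to different launches largely cancel. We make three contributions:
\begin{enumerate}
\item We propose an algorithm for which the first two terms of \eqref{e.old} become
\[
CW\Big(\sqrt{T\log(2L)}+\min\{L\log^2T,\ \sqrt T\log T\}\Big),
\]
where $W$ is the number of tiers and $L\le K$ is the number of launch dates (Theorem~\ref{T.upper}). Even if every product has its own launch date, the factor $\sqrt{K\log(KT)}$ in front of $\sqrt T$ drops to $\sqrt{\log(2K)}$.
\item We prove that no policy has worst-case regret below a constant times $\sqrt{T\log(2L)}$ (Theorem~\ref{T.lower}). Thus launches do make learning harder, by a factor $\sqrt{\log(2L)}$.
\item We show that, if under-sampled products are shown to every second customer, $r_{max}$ in the last term of \eqref{e.old} can be lowered to the optimal threshold of the tier in which the product is sampled. We also give a converse (Proposition~\ref{P.M}).
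\end{enumerate}

\section{Literature review}
One related line of research is assortment learning with a fixed catalog. \citet{agrawal2019} introduced the epoch-based estimator for the multinomial logit (MNL) bandit and obtained regret $\tilde O(\sqrt{KT})$. We use their epochs, but apply them to profit levels instead of products. Without a capacity constraint, optimal MNL assortments are profit-ordered \citep{talluri2004}. \citet{chen2021} used this structure to obtain the optimal regret $\Theta(\sqrt T)$ for any $K$, and \citet{peeters2022} obtained the same rate by stochastic approximation. These results concern the case $W=L=1$. Restarting either policy at every launch gives $O(\sqrt{LT})$ for one tier. Our confidence level adapts to the width of the estimate, an idea due to \citet{audibert2009} that is also used by \citet{chen2021}.

A second line concerns sequential displays. The closest work is \citet{cao2019}, whose model we adopt. \citet{cao2024} also study tiered assortments under no-duplication and capacity constraints, and \citet{liu2020} show that the offline problem without duplication is NP-hard. The recursion for our optimal thresholds is that of an optimal stopping problem. Learning in repeated stopping problems with fixed distributions is studied by \citet{gatmiry2024}, \citet{agarwal2024}, \citet{liu2025} and \citet{wang2026}. Our optimistic estimate of a tail function is in the spirit of the optimistic distributions of \citet{agarwal2024} and \citet{liu2025}.

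A third line allows the environment to change. \citet{foussoul2023} obtain regret $\tilde O(\sqrt{KLT})$ for a capacitated MNL bandit whose valuations switch $L$ times. \citet{baek2026} study the exploration of new products in a capacitated Bayesian model where one purchase reveals a product's quality. Our setting differs from general nonstationarity in two ways. Firstly, a launch leaves the old valuations intact. Secondly, each sale reveals which product was bought. Together they make a logarithmic dependence on $L$ possible.

\section{Problem formulation}
We first recall the choice model of \citet{cao2019}, written for $W$ tiers, and then the seller's problem. Throughout, $C$ denotes an absolute constant that may change between occurrences, logarithms are natural, and $(a)_+=\max\{a,0\}$.

\subsection{Customer's choice}
Product $i$ has a valuation $v_i\in[0,1]$ and a profit $r_i\in[0,1]$. Profits are measured in units of $r_{max}$, so $r_{max}=1$. Write $v(S)=\sum_{i\in S}v_i$. Given an offering $\bS=(S_1,\dots,S_W)$, a customer who reaches tier $k$ buys $i\in S_k$ with probability $v_i/(1+v(S_k))$. Otherwise she \emph{passes} tier $k$ and moves on. The probability of passing tier $k$ and the expected profit are
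\[
q_k(\bS)=\prod_{j\le k}\frac1{1+v(S_j)},\qquad R(\bS)=\sum_{k=1}^Wq_k(\bS)\sum_{i\in S_k}v_ir_i .
\]
We will often use that $i\in S_k$ is bought in tier $k$ with probability $v_i\,q_k(\bS)$.

\subsection{Seller's problem}
The seller has candidate sets $X_1,\dots,X_W$ and maximizes $R(\bS)$ subject to $S_k\subseteq X_k$. As in problem (3.1) of \citet{cao2019}, there is no other constraint. Thus a product that is a candidate for two tiers may appear in both, while disjoint candidate sets rule out repetition. We do not treat the variant that forbids repetition among overlapping candidate sets.

\section{Structure of the optimal tiered offering}
We start with an example which shows that individual valuations need not matter.

\begin{example}
Let $X_1=\{1,2\}$, $X_2=\{3\}$, $r=(1,0.5,0.8)$ and $v=(0.5,0.5,1)$. The optimal offering is $(\{1\},\{3\})$, with profit $0.6$. Now split product~1 into a thousand products of profit $1$ whose valuations add up to $0.5$. The optimal profit and the decision on product~2 are unchanged.
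\end{example}

Accordingly, for $u,x\in[0,1]$ define the \emph{valuation profile} of tier $k$ and its integral,
\[
V_k(u)=\sum_{i\in X_k}v_i1(r_i>u),\qquad g_k(x)=\int_x^1V_k(u)\,du=\sum_{i\in X_k}v_i(r_i-x)_+ .
\]
Set $\theta_{W+1}=0$, and let $\theta_k$ be the unique solution in $[\theta_{k+1},1]$ of $\theta_k=\theta_{k+1}+g_k(\theta_k)$.

\begin{proposition}\label{P.id}
For any offering $\bS$ and any numbers $x_1,\dots,x_W$, with $x_{W+1}=0$,
\begin{equation}\label{e.id}
x_1-R(\bS)=\sum_kq_k(\bS)\Big[x_k-x_{k+1}-\sum_{i\in S_k}v_i(r_i-x_k)\Big].
\end{equation}
For a feasible offering, it follows that
\begin{equation}\label{e.gap}
\theta_1-R(\bS)=\sum_kq_k(\bS)\Big[\sum_{i\in S_k}v_i(\theta_k-r_i)_++\sum_{i\in X_k\setminus S_k}v_i(r_i-\theta_k)_+\Big].
\end{equation}
Hence the sets $\{i\in X_k:r_i>\theta_k\}$ are optimal and earn $\theta_1$. No $\theta_k$ decreases when products are added.
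\end{proposition}

The profit-ordered form of the optimum is due to \citet{cao2019}. The identities add an exact expression for the loss of any other offering. We give sketches for the two theorems in the main text, and complete proofs of all results in the supplementary material at the end.

\section{Learning the valuation profile}
We now turn to unknown valuations and a growing catalog.

\subsection{Online setting}
There are $T\ge3$ periods with one customer each. Product $i$ is launched in period $t_i$, when the seller learns $r_i$ and the tiers for which it is a candidate. Let $k(i)$ be the last of these tiers. The instance is fixed in advance, and some product is available in period~1. The $t_i$ take at most $L\le T$ distinct values. The seller knows $T$ and the bound $L$, for which $\min\{K,T\}$ or $T$ is always a valid choice. She observes each customer's purchase and the tier in which it is made. Let $\theta_k^t$ be the thresholds for the products launched by period $t$. The regret of a policy $\pi$ that offers $\bS^t$ in period $t$ is
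\[
Reg_\pi(T)=E_\pi\sum_{t=1}^T\big(\theta_1^t-R(\bS^t)\big).
\]

Product $i$ \emph{completes an epoch} whenever a customer passes a tier that contains it. The \emph{minimum learning criterion} keeps each product on offer from its launch until it has completed $M$ epochs. To meet it, we add to the chosen set $S_k$ the set $H_k$ of launched products with $k(i)=k$ and fewer than $M$ completed epochs. A purchase from $H_k\setminus S_k$ in tier $k$ is called a \emph{forced sale}.

We use the parameters
\[
\ell=\lceil128\log T\rceil,\qquad \delta=\sqrt{\frac{\log(2L)}T},\qquad
D=\begin{cases}1,&\text{if }L\log T\le\sqrt T,\\ \lceil\sqrt T\log T\rceil,&\text{otherwise.}\end{cases}
\]
In periods $1,1+D,1+2D,\dots$ the algorithm \emph{admits} all launched products that it has not admitted before. A nonempty set admitted together is a \emph{cohort}. Cohorts are numbered $c=1,\dots,J$ in order of admission. They are deterministic and $J\le\min\{L,\lceil T/D\rceil\}$, so
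\begin{equation}\label{e.J}
D-1+J\log^2T\le C\min\{L\log^2T,\ \sqrt T\log T\}.
\end{equation}
When we describe or analyze the algorithm, $V_k$, $g_k$ and $\theta_k$ (without a superscript) refer to the products admitted so far.

\subsection{A coarse bound on the profile}
A cohort may be arbitrarily large, so the seller has no useful prior bound on $V_k(u)$. After each admission she obtains one by probing each tier in turn.

A \emph{trial} at $y$ for tier $k$ draws $S_k$ by including each admitted $i\in X_k$ independently with probability $(r_i-y)_+$, and sets $S_j=\emptyset$ for $j\ne k$. These sets are kept until a customer either passes tier $k$ or buys from $S_k$ in that tier. A \emph{test} at $y$ consists of $\ell$ trials. It labels $y$ \emph{heavy} if fewer than $3\ell/8$ of them end in a pass, and \emph{light} otherwise. We regard $-1/T$ as heavy and $1$ as light. Bisection on the multiples of $1/T$ then finds a light point $y_k$ such that $y_k-1/T$ is heavy, using at most $\lceil\log_2(T+1)\rceil$ tests. Put $y_k^-=(y_k-1/T)_+$.

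Probing restarts if another cohort is admitted in the meantime. Periods not used for probing are called \emph{regular}. A regular period is \emph{sound} if
\begin{equation}\label{e.sound}
g_k(y_k)\le4\quad\text{and}\quad g_k(y_k^-)\ge y_k^-\qquad\text{for all }k.
\end{equation}

\begin{lemma}\label{L.probe}
With probability at least $1-T^{-3}$, all regular periods are sound.
\end{lemma}

Call a level $u\in[0,1]$ \emph{active} for tier $k$ if $u\ge y_k+1/T$, and let $\mathcal A_k$ be the set of active levels. Since $V_k$ is nonincreasing, in a sound period we have
\begin{equation}\label{e.env}
V_k(u)\le U_k(u):=\frac4{u-y_k}\le4T\quad\text{for }u\in\mathcal A_k,\qquad \int_{\mathcal A_k}U_k\le4\log T.
\end{equation}

\subsection{Estimator on each profit level}
In a regular period the algorithm picks a threshold $x_k$ and lets $S_k$ consist of the admitted $i\in X_k$ with $r_i>x_k$. Fix a tier $k$ and a level $u$. In each regular period with $x_k\le u$, we \emph{record} two kinds of events for the pair $(k,u)$: a pass of tier $k$, and a purchase in tier $k$ of an admitted product with profit above $u$. The recorded passes cut the time axis into \emph{$(k,u)$-epochs}. Epoch $s$ consists of all periods after the $(s-1)$th recorded pass, up to and including the $s$th.

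We drop $(k,u)$ from the notation. Let $\mu_c$ be the contribution of cohort $c$ to $V=V_k(u)$. Let $s_c$ be the epoch containing the period in which $c$ is admitted, and $Y_{c,s}$ the number of recorded purchases from $c$ in epoch $s$. Consider the $\tau$th period of epoch $n+1$, and put $n_c=n-s_c$. The level is \emph{mature} if $n_c\ge\ell$ for every admitted cohort. In that case define
\begin{gather*}
\hat\mu_c=\frac1{n_c}\sum_{s=s_c+1}^nY_{c,s},\qquad \tilde\mu_c=2\hat\mu_c+\frac\ell{n_c},\qquad \hat V=\sum_c\hat\mu_c,\\
\sigma=\delta+\Big(\sum_c\frac{\tilde\mu_c}{n_c}\Big)^{1/2}+\sum_c\frac{\tilde\mu_c}{\sqrt{n_c}},\qquad b=8\sigma\sqrt{\log(e+\tau\sigma/\delta)},
\end{gather*}
where the sums run over the admitted cohorts.

\begin{lemma}\label{L.G}
For each $(k,u)$ there is an event $\mathcal G$ of probability at least $1-2T^{-2}$ on which $\mu_c\le\tilde\mu_c\le3(\mu_c+\ell/n_c)$ for every $c$ and all $\ell\le n_c\le T$.
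\end{lemma}

The bonus $b$ has two features that we need. Firstly, it is a single bonus for the sum over cohorts, so it benefits from cancellation among their errors. Secondly, it grows with the waiting time $\tau$. An underestimate is costly only if it stays uncorrected for long, so a high confidence level is used mainly in long epochs.

\subsection{Learning algorithm}
The upper confidence bound on the profile is
\begin{equation}\label{e.ucb}
\VU_k(u)=\begin{cases}\min\{U_k(u),\ \hat V+b\},&\text{if $u$ is active and mature,}\\ U_k(u),&\text{if $u$ is active and not mature,}\\ 0,&\text{if $u$ is not active.}\end{cases}
\end{equation}
Algorithm~\ref{A.main} runs the offline recursion on this profile. As functions of $u$, the recorded counts change only at product profits and past thresholds, so only polynomially many counters are needed.

\begin{algorithm}[ht]
\caption{Profit-level UCB for the SMNL bandit with new products}\label{A.main}
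\begin{algorithmic}
\STATE {\bfseries Input:} $T$, $L$, $M$;
\FOR{$t=1,\dots,T$}
\STATE if a cohort is due, admit it and restart probing;
\IF{probing is unfinished}
\STATE take $(S_1,\dots,S_W)$ from the current trial;
\ELSE
\STATE $x_{W+1}=0$;
\FOR{$k=W,\dots,1$}
\STATE find the unique $z_k\in[0,1]$ with $z_k=x_{k+1}+\int_{z_k}^1\VU_k(u)\,du$;
\STATE $x_k=\max\{z_k,y_k^-\}$; $S_k=\{i\in X_k: i\text{ is admitted},\ r_i>x_k\}$;
\ENDFOR
\ENDIF
\STATE offer $\bS^t=(S_1\cup H_1,\dots,S_W\cup H_W)$, observe the choice, and update all counts;
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next lemma reduces the regret in one period to errors on individual levels.

\begin{lemma}\label{L.one}
In a sound period, with $q_k=q_k(\bS^t)$,
\[
\theta_1-R(\bS^t)\le\frac{2W}T+\sum_k\Big[\int_{\mathcal A_k}(V_k-\VU_k)_++q_k\int_{x_k}^1(\VU_k-V_k)_++q_k\!\!\sum_{i\in H_k\setminus S_k}\!\!v_i(1-r_i)\Big].
\]
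\end{lemma}

Thus an underestimate is paid for in every period, whereas an overestimate is paid for only when an epoch ends.

\section{Regret analysis}
We first bound the regret of Algorithm~\ref{A.main}, and then examine the cost of the minimum learning criterion.

\subsection{Learning with an arbitrary launch schedule}
Fix a tier $k$. If the event $\mathcal G$ of Lemma~\ref{L.G} holds for $(k,u)$, let $\mathcal M(u)$ be the set of sound periods in which $u$ is active and mature. Otherwise let $\mathcal M(u)=\emptyset$. Let $\mathcal Q(u)\subseteq\mathcal M(u)$ consist of those periods that end a $(k,u)$-epoch.

\begin{lemma}[The bonus covers the error]\label{L.cover}
For every $u$, $E\sum_{t\in\mathcal M(u)}(|\hat V-V|-b)_+\le14\,\delta T$.
\end{lemma}

\begin{lemma}[The total bonus is small]\label{L.width}
$E\int_0^1\sum_{t\in\mathcal Q(u)}b\;du\le C(\delta T+J\log^2T)$.
\end{lemma}

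These two lemmas lead to our main result.

\begin{theorem}[Regret of Algorithm~\ref{A.main}]\label{T.upper}
Algorithm~\ref{A.main} meets the minimum learning criterion. For any number of products launched on at most $L$ dates, its regret satisfies
\[
Reg_\pi(T)\le CW\,B(T,L)+M\sum_iv_i(r_{max}-r_i),
\]
where $C$ is an absolute constant and
\[
B(T,L)=\sqrt{T\log(2L)}+\min\{L\log^2T,\ \sqrt T\log T\}.
\]
\end{theorem}

\emph{Proof sketch:} The optimal profit is nondecreasing in time and at most one, so delaying admissions costs at most $D-1$. Probing and immature levels cost $O(W\log^2T)$ per cohort. On mature levels, Lemmas~\ref{L.cover} and~\ref{L.width} bound the integrals in Lemma~\ref{L.one}. Product $i$ has at most $Mv_i$ forced sales in expectation. The full proof is in Section~\ref{s.upper}. \done

With $W=2$ and $L\le K$, each term of Theorem~\ref{T.upper} is at most a constant times the corresponding term of \eqref{e.old}. When $M=0$, the regret is $O(W\sqrt T\log T)$ even if arbitrarily many products arrive in every period. For a fixed catalog it is $O(W\sqrt T)$.

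\subsection{The cost of the minimum learning criterion}
\citet[Theorem 6.2]{cao2019} computed the cost of one epoch of a single low-profit product when the valuations are known. In our notation it is $v_i(\theta_2-r_i)$. The seller can attain this smaller cost online if she relaxes the criterion, so that under-sampled products need only be shown to every second customer. The \emph{alternating policy} runs Algorithm~\ref{A.main} with $M=0$ on the odd periods. In each even period it repeats the previous offering with the sets $H_k$ added.

\begin{proposition}\label{P.M}
For $T\ge5$, the alternating policy has regret at most
\[
CW\,B(T,L)+M\sum_iv_i\big(\theta^T_{k(i)}-r_i\big)_+ .
\]
Conversely, let $T_i$ be the number of epochs that product $i$ completes. On every instance, every policy has regret at least $\sum_iE[T_i]\,v_i(\theta^{t_i}_{k(i)}-r_i)_+$.
\end{proposition}

Suppose the launches after period 1 leave the thresholds unchanged, as low-profit launches do. Then the coefficient of $M$ cannot be improved by any policy that completes $M$ epochs of each product.

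\section{Lower bound}
We now show that the factor $\sqrt{\log(2L)}$ cannot be removed.

\begin{theorem}[Lower bound for any policy]\label{T.lower}
Let $W\ge1$, $T\ge3$ and $1\le L\le T$. For every policy there is an instance with at most $L$ launch dates and at most $2L$ products on which $Reg_\pi(T)\ge C^{-1}\sqrt{T\log(2L)}$. This holds even if all profits and launch dates are announced in advance.
\end{theorem}

\emph{Proof sketch:} Each launch brings a high-profit product with a small valuation, and a marginal product whose profit is close to the new threshold. We perturb the path of the threshold by independent tent functions on about $\log L$ time scales, each with height of order $1/\sqrt T$. Their sum has size $\sqrt{(\log L)/T}$. A Fisher information bound shows that the seller cannot predict its sign reliably, so she often misplaces the marginal product. The full proof is in Section~\ref{s.lower}. \done

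Multi-scale random perturbations were used for a different bandit lower bound by \citet{dekel2014}. The information step is an integration by parts of the kind behind the van Trees inequality \citep{gill1995}.

\begin{corollary}\label{C.minimax}
Fix $W$ and let $M=0$.
\begin{enumerate}
\item If $L\le\sqrt T/\log^{3/2}T$, the minimax regret with at most $L$ launch dates is $\Theta(\sqrt{T\log(2L)})$.
\item If $2\le K\le\sqrt T/\log^{3/2}T$, the minimax regret with at most $K$ products is $\Theta(\sqrt{T\log K})$.
\item For every $L\le T$, the bounds of Theorems~\ref{T.upper} and~\ref{T.lower} differ by a factor $O(\sqrt{\log T})$.
\end{enumerate}
\end{corollary}

\section{Conclusion}
We have shown that, apart from any sampling imposed on the seller, the cost of learning in the SMNL bandit can be bounded independently of the number of products. The number of launch dates enters the minimax regret through a factor $\sqrt{\log(2L)}$, as long as $L\le\sqrt T/\log^{3/2}T$.

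Some questions remain open. For more frequent launches our bounds leave a gap of at most $\sqrt{\log T}$. We do not claim that the linear dependence on $W$ is optimal. It would also be useful to know whether similar rates hold when candidate sets overlap and repetition is forbidden.

\appendix
\section{Supplementary material: proofs}

\subsection{Proof of Proposition~\ref{P.id}}
With $q_0=1$ we have $q_k(1+v(S_k))=q_{k-1}$. Hence
\[
\sum_kq_k\big[x_k-x_{k+1}+v(S_k)x_k\big]=\sum_k(q_{k-1}x_k-q_kx_{k+1})=x_1 .
\]
Subtracting $R(\bS)$ gives \eqref{e.id}. Taking $x_k=\theta_k$ and using $\theta_k-\theta_{k+1}=g_k(\theta_k)$ gives \eqref{e.gap}. Its right side is nonnegative and vanishes for the stated sets. Finally, $x-g_k(x)$ is strictly increasing in $x$, and adding products can only increase $g_k$. Backward induction on $k$ proves the last claim. \done

\subsection{Proof of Lemma~\ref{L.probe}}
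In every period of a trial, a pass of tier $k$ and a purchase from $S_k$ in that tier have probabilities in the ratio $1:v(S_k)$, whatever the sets $H_j$ are. A trial at $y$ therefore ends in a pass with probability $p=E[1/(1+v(S_k))]$, independently of earlier trials. (We imagine an interrupted test to be run to completion.)

Since $E\,v(S_k)=g_k(y)$, Jensen's inequality gives $p\ge1/(1+g_k(y))$. For $z,v\in[0,1]$ we have $1-z^v\ge v(1-z)$. Hence
\[
p=\int_0^1E\,z^{v(S_k)}\,dz=\int_0^1\prod_i\big(1-(r_i-y)_+(1-z^{v_i})\big)\,dz\le\int_0^1e^{-(1-z)g_k(y)}\,dz\le\frac1{g_k(y)} .
\]
So $p\ge1/2$ if $g_k(y)\le1$, and $p\le1/4$ if $g_k(y)\ge4$. By Hoeffding's inequality, a test says heavy in the first case, or light in the second, with probability at most $e^{-\ell/32}\le T^{-4}$.

At most $T$ tests are started. Suppose none makes such an error. Then $g_k(y_k)\le4$, including when $y_k=1$, because $g_k(1)=0$. Moreover, either $y_k^-=0$ or $g_k(y_k^-)>1\ge y_k^-$. This is \eqref{e.sound}. \done

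\subsection{Proof of Lemma~\ref{L.G}}\label{s.G}
Fix $(k,u)$. Continue the process after period $T$ with fictitious regular periods, without admissions and with $x_k=0$, so that every epoch ends almost surely.

Condition on the history up to the end of epoch $s-1$. This determines the cohorts with $s_c<s$ and their values $s_c$. In any later period, the conditional probabilities of a recorded pass and of a recorded purchase from such a cohort $c$ are either all zero or in the ratio $1:\mu_c$. The successive events of these types are therefore i.i.d. Summing a geometric series over the number of purchases before the first pass gives
\[
E\exp\Big(\sum_{c:s_c<s}a_cY_{c,s}\Big)=\frac1{1-z},\qquad z=\sum_{c:s_c<s}\mu_c(e^{a_c}-1),
\]
whenever $z<1$. Here and in \eqref{e.mgf} the expectation is conditional, and the $a_c$ may depend on the conditioning history. Suppose that
\begin{equation}\label{e.cond}
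\max_c|a_c|\le\tfrac14\quad\text{and}\quad\sum_c\mu_c|a_c|\le\tfrac14 .
\end{equation}
Then $z\le\sum_c\mu_c(a_c+a_c^2)$ and $|z|\le\frac54\sum_c\mu_c|a_c|<\frac12$. Since $-\log(1-z)\le z+z^2$ in this range,
\begin{equation}\label{e.mgf}
E\exp\Big(\sum_ca_c(Y_{c,s}-\mu_c)\Big)\le\exp\Big(\sum_c\mu_ca_c^2+2\Big(\sum_c\mu_c|a_c|\Big)^2\Big).
\end{equation}

Now fix one cohort. As $s_c$ is a stopping time for the epochs, $Y_{c,s_c+1},Y_{c,s_c+2},\dots$ are i.i.d. Take $a=\pm1/(4(1+2\mu_c))$. Then \eqref{e.cond} holds, and the exponent on the right of \eqref{e.mgf} equals $|a|\mu_c/4$. For each fixed value of $n_c\ge\ell$, Chernoff's bound gives
\[
P\Big(|\hat\mu_c-\mu_c|>\frac{\mu_c}2+\frac\ell{4n_c}\Big)\le2\exp\Big(-\frac{n_c\mu_c+\ell}{16(1+2\mu_c)}\Big)\le2e^{-\ell/32}\le2T^{-4}.
\]
Let $\mathcal G$ be the event that this deviation occurs for none of the at most $T^2$ pairs $(c,n_c)$. Both claimed inequalities hold on $\mathcal G$. \done

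\subsection{Proof of Lemma~\ref{L.one}}
We bound $\theta_1-x_1$ and $x_1-R(\bS^t)$ separately.

If $\theta_k\le y_k+1/T$, then $\theta_k-x_k\le2/T$ because $x_k\ge y_k^-$. Suppose instead that $\theta_k>y_k+1/T$ and $x_k<\theta_k$. Then all levels in $[\theta_k,1]$ are active, and $x_k\ge z_k\ge x_{k+1}+\int_{\theta_k}^1\VU_k$. We subtract this from $\theta_k=\theta_{k+1}+\int_{\theta_k}^1V_k$. In all cases we obtain
\[
(\theta_k-x_k)_+\le(\theta_{k+1}-x_{k+1})_++\frac2T+\int_{\mathcal A_k}(V_k-\VU_k)_+ .
\]
Summing over $k$ bounds $\theta_1-x_1$ by the first two terms of the lemma.

Next, \eqref{e.id} gives
\[
x_1-R(\bS^t)=\sum_kq_k\Big[x_k-x_{k+1}-g_k(x_k)+\sum_{i\in H_k\setminus S_k}v_i(x_k-r_i)\Big].
\]
If $x_k=z_k$, then $x_k-x_{k+1}-g_k(x_k)=\int_{x_k}^1(\VU_k-V_k)$. If $x_k=y_k^-$, the same difference is nonpositive by \eqref{e.sound}. Since $x_k\le1$, the lemma follows. \done

\subsection{Proof of Lemma~\ref{L.cover}}
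Each period of $\mathcal M(u)$ is identified by its pair $(n,\tau)\in\{1,\dots,T\}^2$. In such a period the admitted cohorts are exactly those with $s_c<n$. Fix $(n,\tau)$, and define $V,\hat V,\sigma,b$ from these cohorts in the extended process of Section~\ref{s.G}. For an integer $j\ge0$, let $\mathcal E_j$ be the event that $\mathcal G$ holds, all these cohorts have $n_c\ge\ell$, $V\le4T$, and $2^j\delta\le\sigma<2^{j+1}\delta$. By \eqref{e.env}, some $\mathcal E_j$ occurs whenever $(n,\tau)$ corresponds to a period of $\mathcal M(u)$. Put
\[
h=\log(e+\tau2^j),\qquad\lambda=\frac{\sqrt h}{2^{j+1}\delta}.
\]

On $\mathcal E_j$ we have $\sum_c\tilde\mu_c\le3(V+J)\le15T$, so $\sigma\le20T$ and
$h\le\log(e+25T^{5/2})\le6\log T\le\ell/16$.
Also $\lambda\sigma\le\sqrt h$. The definition of $\sigma$, together with $\tilde\mu_c\ge\max\{\mu_c,\ell/n_c\}$ and $n_c\ge\ell$, gives
\[
\frac1{n_c}\le\frac\sigma{\sqrt\ell}\qquad\text{and}\qquad\sum_c\frac{\mu_c}{n_c}\le\frac\sigma{\sqrt\ell}.
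\]
Therefore, on $\mathcal E_j$, the weights $a_c=\lambda/n_c$ satisfy \eqref{e.cond}, and so do the weights $-\lambda/n_c$.

Write
\[
\hat V-V=\sum_{s\le n}\ \sum_{c:s_c<s}\frac{Y_{c,s}-\mu_c}{n-s_c}.
\]
Because $n$ is fixed, the weights of epoch $s$ are determined by the end of epoch $s-1$. Choose one sign, and replace the weights $\pm\lambda/n_c$ by zero in any epoch where they violate \eqref{e.cond}. By \eqref{e.mgf}, the product over epochs of $\exp(\sum_ca_c(Y_{c,s}-\mu_c))$, each factor divided by the right side of \eqref{e.mgf}, is a nonnegative supermartingale. On $\mathcal E_j$ no weight is replaced, and the logarithms of the divisors add up to
\[
\lambda^2\Big[\sum_c\frac{\mu_c}{n_c}+2\sum_{s\le n}\Big(\sum_{c:s_c<s}\frac{\mu_c}{n_c}\Big)^2\Big]\le\lambda^2\Big[\sum_c\frac{\mu_c}{n_c}+2\Big(\sum_c\frac{\mu_c}{\sqrt{n_c}}\Big)^2\Big]\le2\lambda^2\sigma^2\le2h .
\]
The first step is Minkowski's inequality. It follows that $E[e^{\pm\lambda(\hat V-V)}1(\mathcal E_j)]\le e^{2h}$.

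On $\mathcal E_j$ we also have $\lambda b\ge4h$. Using $(z)_+\le e^{\lambda z}/\lambda$, we get
\[
E\big[(|\hat V-V|-b)_+1(\mathcal E_j)\big]\le\frac2\lambda e^{-2h}\le\frac{4\delta}{2^j\tau^2}.
\]
The sum over $j\ge0$, $\tau\ge1$ and $n\le T$ is at most $14\,\delta T$. \done

\subsection{Proof of Lemma~\ref{L.width}}
For a quantity $F$ that depends on the period and the level, write $\langle F\rangle=E\int_0^1\sum_{t\in\mathcal Q(u)}F\,du$. Let $V^c$ and $g^c$ be the functions $V_k$ and $g_k$ formed from the first $c$ cohorts, and put
\[
\zeta_c=\min\{y\ge0:g^c(y)\le4\}.
\]
These numbers are deterministic and nondecreasing in $c$, and
\begin{equation}\label{e.five}
\int_{\zeta_c}^1(1+V^c(u))\,du\le5 .
\end{equation}
Let $c(t)$ be the newest cohort in period $t$, and $Z=1+V^{c(t)}(u)$. We will use three facts.
\begin{itemize}
\item[(a)] If $t\in\mathcal Q(u)$, then $u\ge\zeta_{c(t)}$, by \eqref{e.sound}.
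\item[(b)] For each cohort $c$, the values of $n_c$ in the periods $t\in\mathcal Q(u)$ with $c(t)\ge c$ are distinct integers in $[\ell,T]$.
\item[(c)] Period $t$ ends a $(k,u)$-epoch with probability at most $1/Z$. Indeed, this requires a pass of a tier whose total valuation is at least $V^{c(t)}(u)$.
\end{itemize}

\paragraph{Step 1: three basic sums.} We claim that
\begin{equation}\label{e.budget}
\langle Z\tau\rangle\le5T,\qquad\langle Z^2\rangle\le5T,\qquad\Big\langle\sum_c\frac{\mu_c}{\sqrt{n_c}}\Big\rangle\le6\sqrt T .
\end{equation}
If $t\in\mathcal Q(u)$, maturity implies that no cohort is admitted during the $\tau$ periods of its epoch. Epochs are disjoint, so by (a)
\[
\sum_{t\in\mathcal Q(u)}Z\tau\le\sum_{t=1}^T\big(1+V^{c(t)}(u)\big)1(u\ge\zeta_{c(t)}).
\]
By (a) and (c), the same right side bounds $E\sum_{t\in\mathcal Q(u)}Z^2$. Integrating and using \eqref{e.five} gives the first two claims.

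For a product $i\in X_k$ in cohort $c$, put $\gamma_i=(r_i-\zeta_c)_+$. Let $T_i^k$ count the periods in which tier $k$ contains $i$ and is passed. By (a), product $i$ contributes to the third sum only at levels $u\in[\zeta_c,r_i)$. At such a level it is on offer in every period of $\mathcal Q(u)$ after its admission. So by (b) it contributes at most $2v_i\sqrt{T_i^k}$. By the Cauchy--Schwarz inequality,
\[
\Big\langle\sum_c\frac{\mu_c}{\sqrt{n_c}}\Big\rangle\le2E\sum_iv_i\gamma_i\sqrt{T_i^k}\le2\Big(\sum_iv_i\gamma_i^2\Big)^{1/2}\Big(\sum_iv_iE\,T_i^k\Big)^{1/2}.
\]
The last sum is the expected number of sales of these products in tier $k$, so it is at most $T$. Moreover,
\[
\sum_iv_i\gamma_i^2=2\int_0^1\sum_{c:\zeta_c\le y}\ \sum_{i\in X_k\text{ in cohort }c}v_i(r_i-y)_+\,dy\le8 .
\]
Indeed, the integrand is either zero or $g^c(y)\le4$ for the largest $c$ with $\zeta_c\le y$. This proves \eqref{e.budget}.

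\paragraph{Step 2: splitting the bonus.} By Lemma~\ref{L.G} and $n_c\ge\ell$, we have $\sigma\le5(\sigma_1+\sigma_2)$ on $\mathcal Q(u)$, where
\[
\sigma_1=\delta+\Big(\sum_{c:n_c>T/L^2}\frac{\mu_c}{n_c}\Big)^{1/2},\qquad
\sigma_2=\sum_{c:n_c\le T/L^2}\sqrt{\frac{\mu_c}{n_c}}+\sum_c\frac{\mu_c}{\sqrt{n_c}}+\sum_c\frac{\sqrt\ell}{n_c}.
\]
The function $f(s)=s\sqrt{\log(e+\tau s/\delta)}$ is increasing, and $f(as)\le a^{3/2}f(s)$ for $a\ge1$. Hence $b=8f(\sigma)\le C(f(\sigma_1)+f(\sigma_2))$.

\paragraph{Step 3: the term $f(\sigma_1)$.} For $s,z>0$ we have $\log(e+\tau s/\delta)\le\log(e+\tau z/\delta)+(s/z)^2$. Consequently $f(s)\le2s^2/z+z\log(e+\tau z/\delta)$. Take $z=\delta Z^{3/2}$. Then
\[
z\log(e+\tau z/\delta)\le C\delta Z^{3/2}(\sqrt\tau+\sqrt Z)\le C\delta(Z\tau+Z^2),
\]
which contributes at most $C\delta T$ by \eqref{e.budget}. Since $Z\ge1+V^c(u)$ for each admitted cohort,
\[
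\frac{\sigma_1^2}z\le2\delta+\frac2\delta\sum_{c:n_c>T/L^2}\frac1{n_c}\cdot\frac{\mu_c}{(1+V^c(u))^{3/2}} .
\]
For a fixed $c$, by (b) the factors $1/n_c$ add up over $\mathcal Q(u)$ to at most $1+2\log L$. As $\mu_c=V^c(u)-V^{c-1}(u)$ with $V^0=0$,
\[
\sum_c\frac{\mu_c}{(1+V^c(u))^{3/2}}\le\int_0^\infty(1+w)^{-3/2}\,dw=2 .
\]
Therefore $\langle f(\sigma_1)\rangle\le C\delta T+C\log(2L)/\delta\le C\delta T$.

\paragraph{Step 4: the term $f(\sigma_2)$.} By (a) and (b), cohort $c$ contributes at most
\[
\frac{2\sqrt T}L\int_{\zeta_c}^1\sqrt{\mu_c}\,du\le\frac{4\sqrt T}L
\]
to $\langle\cdot\rangle$ of the first sum in $\sigma_2$. For the second sum we use \eqref{e.budget}, and for the third we use (b). This gives
\begin{equation}\label{e.s2}
\langle\sigma_2\rangle\le10\sqrt T+J\sqrt\ell\,(1+\log T).
\end{equation}
For all $w\ge0$ we have $\sqrt{\log(e+w)}\le C\sqrt{\log(2L)}+C(w/L^{11})^{1/5}$. Thus
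\begin{equation}\label{e.f2}
f(\sigma_2)\le C\sqrt{\log(2L)}\,\sigma_2+CL^{-11/5}\delta^{-1/5}\tau^{1/5}\sigma_2^{6/5}.
\end{equation}

A crude estimate suffices for the last term. The newest cohort has the smallest $n_c$, so $\sigma_2\le2LZ/\sqrt{n_{c(t)}}$. Let $\mathcal Q_c=\{t\in\mathcal Q(u):c(t)=c\}$. On this set $Z=1+V^c(u)$ is deterministic. H\"older's inequality, (b) and $\sum_{t\in\mathcal Q_c}\tau\le T$ give
\[
\sum_{t\in\mathcal Q_c}\tau^{1/5}n_c^{-3/5}\le T^{1/5}\Big(\sum_{t\in\mathcal Q_c}n_c^{-3/4}\Big)^{4/5}\le4\big(T|\mathcal Q_c|\big)^{1/5}.
\]
By (c), $E|\mathcal Q_c|\le T/Z$. By Jensen's inequality the right side has expectation at most $4T^{2/5}Z^{-1/5}$. Using (a) and \eqref{e.five},
\[
\langle\tau^{1/5}\sigma_2^{6/5}\rangle\le CL^{6/5}T^{2/5}\sum_{c=1}^J\int_{\zeta_c}^1(1+V^c(u))\,du\le CL^{11/5}T^{2/5}.
\]
Since $\delta^{-1/5}\le CT^{1/10}$, the last term of \eqref{e.f2} contributes at most $C\sqrt T$. With \eqref{e.s2} and $L\le T$, we conclude that $\langle f(\sigma_2)\rangle\le C(\delta T+J\log^2T)$. Together with Steps 2 and 3, this proves the lemma. \done

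\subsection{Proof of Theorem~\ref{T.upper}}\label{s.upper}
The criterion is met because the sets $H_k$ are added in every period.

Every product launched by period $t'=\max\{1,t-D+1\}$ is admitted by period $t$. As $\theta_1^t\in[0,1]$ is nondecreasing, $\sum_t(\theta_1^t-\theta_1^{t'})\le D-1$. At this cost we may measure regret against the optimal profit $\theta_1$ of the admitted products.

By Lemma~\ref{L.probe}, regular periods that are not sound cost at most $1$ in expectation. A probing period either ends a trial or has a forced sale. At most $JW\ell\lceil\log_2(T+1)\rceil\le CWJ\log^2T$ periods end a trial, and each loses at most $1$. A forced sale of product $i$ loses at most $1-r_i$.

In sound periods we apply Lemma~\ref{L.one}, whose last term also charges $1-r_i$ per expected forced sale of $i$. Tier $k(i)$ is passed at most $M$ times while $i\in H_{k(i)}$. In each period with $i\in H_{k(i)}$, a sale of $i$ in that tier is $v_i$ times as likely as a pass. So forced sales over all periods cost at most $M\sum_iv_i(1-r_i)$.

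It remains to bound the integrals in Lemma~\ref{L.one} for a fixed tier $k$. A pass has conditional probability $q_k$, and it ends an epoch at exactly the levels $u\ge x_k$. Also, $\VU=0$ at inactive levels. The expected sum of the integrals therefore equals
\[
E\int_0^1\sum_{t\text{ sound},\ u\text{ active}}\Big[(V-\VU)_++1(t\text{ ends a }(k,u)\text{-epoch})\,(\VU-V)_+\Big]du .
\]
We distinguish three cases.
\begin{itemize}
\item \emph{The level is not mature.} Then $\VU=U_k\ge V$, so the first term vanishes. While $c$ is the newest cohort, $y_k$ is the same in all regular periods. At each level at most $\ell+1$ epochs end with $n_c\in\{-1,0,\dots,\ell-1\}$. By \eqref{e.env}, this case contributes at most $4J(\ell+1)\log T$.
\item \emph{The level is mature and $\mathcal G$ fails.} Each summand is at most $4T$ by \eqref{e.env}. By Lemma~\ref{L.G}, this case contributes at most $8$.
\item \emph{The period lies in $\mathcal M(u)$.} Since $V\le U_k$, the summand is at most $(|\hat V-V|-b)_++2b\,1(t\in\mathcal Q(u))$. By Lemmas~\ref{L.cover} and~\ref{L.width}, this case contributes at most $C(\delta T+J\log^2T)$.
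\end{itemize}
Summing over the tiers, we obtain
\[
Reg_\pi(T)\le D-1+CW(\delta T+J\log^2T)+M\sum_iv_i(1-r_i).
\]
The theorem follows from $\delta T=\sqrt{T\log(2L)}$ and \eqref{e.J}. \done

\subsection{Proof of Proposition~\ref{P.M}}
The odd periods form an instance with horizon $\lceil T/2\rceil\ge3$ and at most $\min\{L,\lceil T/2\rceil\}$ launch dates. By Theorem~\ref{T.upper} with $M=0$, their regret is at most $CW\,B(T,L)$.

Let $t$ be even. Adding the sets $H_k$ to $\bS^{t-1}$ does not increase any $q_k$. It increases the $k$th bracket in \eqref{e.gap} by at most $\sum_{i\in H_k}v_i(\theta_k^t-r_i)_+$. The brackets are nonnegative, so
\[
\theta_1^t-R(\bS^t)\le\big(\theta_1^t-\theta_1^{t-1}\big)+\big(\theta_1^{t-1}-R(\bS^{t-1})\big)+\sum_kq_k(\bS^t)\sum_{i\in H_k}v_i(\theta_k^T-r_i)_+ .
\]
Sum over even $t$ and take expectations. The first terms add up to at most $1$, and the second to at most the regret of the odd periods. For the third, recall that tier $k(i)$ is passed at most $M$ times while $i\in H_{k(i)}$. This proves the upper bound.

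For the converse, keep only the first sum in each bracket of \eqref{e.gap}. Whenever $i\in S_k^t$, we have $k\le k(i)$ and $t\ge t_i$, so $\theta_k^t\ge\theta_{k(i)}^{t_i}$. Finally, $E\sum_{t,k}q_k(\bS^t)1(i\in S_k^t)=E[T_i]$. \done

\subsection{Proof of Theorem~\ref{T.lower}}\label{s.lower}
\paragraph{Step 1: a random instance.} Let $N=2^m$ be the largest power of two with $N\le\min\{L+1,2T^{1/4}\}$. Then $m\ge1$, $m\ge C^{-1}\log(2L)$, and $d=\lfloor T/N\rfloor\ge T/(2N)$. For $j=1,\dots,N-1$, phase $j$ consists of periods $(j-1)d+1,\dots,jd$. Later periods have nonnegative regret and are ignored.

Let $I$ range over the dyadic intervals $[p2^s,(p+1)2^s]\subseteq[0,N]$ with $1\le s\le m$. Let $\phi_I$ be the tent function that vanishes outside the interior of $I$, equals $1$ at its midpoint, and is linear on both halves. Draw independent $\omega_I$ uniformly from $[-1,1]$, and put
\[
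\xi_j=\epsilon\sum_I\omega_I\phi_I(j),\qquad\epsilon=\frac1{36\sqrt T}.
\]
For each $j$, at most one interval of each length has $\phi_I(j)\ne0$. Since $mN\le N^2/2\le2\sqrt T$, we have $|\xi_j|\le m\epsilon\le1/(16N)$. Also $\xi_0=0$.

Two products are launched at the start of phase $j$:
\begin{itemize}
\item \emph{premium product} $j$, with profit $1$ and valuation $w_j=1/N+\xi_j-\xi_{j-1}\in[1/(2N),1)$;
\item \emph{marginal product} $j$, with profit $\rho_j=j/(N+j)$ and valuation $1/2$.
\end{itemize}
All products are candidates for tier 1 only. Profits and launch dates do not depend on $\omega$.

\paragraph{Step 2: the cost of a mistake.} In phase $j$ the premium products have total valuation $j/N+\xi_j\le1$. The optimal threshold $\theta$ is the root of $\psi(x)=g_1(x)-x$, where $g_1$ is formed from all launched products. We have
\[
\psi(\rho_j)=\xi_j(1-\rho_j),\qquad 1-\rho_j\in[\tfrac12,1],\qquad\rho_j-\rho_{j-1}\ge\frac1{4N},
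\]
with $\rho_0=0$. The slope of $\psi$ is at most $-1$ everywhere, and at least $-5/2$ on $[\rho_{j-1},1]$. Hence $\theta-\rho_j$ has the sign of $\xi_j$, and $|\xi_j|/5\le|\theta-\rho_j|\le|\xi_j|$. In particular, the profit of every older marginal product is below $\theta$ by at least $3/(16N)\ge|\theta-\rho_j|$.

For $t$ in phase $j$, put $\chi_t=-1$ if marginal product $j$ is offered, and $\chi_t=1$ otherwise. Suppose that $\xi_j\chi_t<0$ and that $a$ older marginal products are offered. By \eqref{e.gap}, the regret of the period is at least
\[
\frac{(1+a)/2}{2+(1+a)/2}\,|\theta-\rho_j|\ge\frac{|\xi_j|}{25}.
\]
So in all cases
\begin{equation}\label{e.mistake}
\theta_1^t-R(\bS^t)\ge\frac{|\xi_j|-\xi_j\chi_t}{50}.
\end{equation}

\paragraph{Step 3: the size of $\xi_j$.} A linear combination of independent centered uniform variables satisfies $E\xi_j^4\le3(E\xi_j^2)^2$. H\"older's inequality then gives $E|\xi_j|\ge(E\xi_j^2/3)^{1/2}$. Hence
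\[
E|\xi_j|\ge\frac\epsilon3\Big(\sum_I\phi_I(j)^2\Big)^{1/2}\ge\frac\epsilon{3\sqrt m}\sum_I\phi_I(j).
\]
Since $\sum_j\phi_I(j)=|I|/2$ and $\sum_I|I|=mN$,
\begin{equation}\label{e.size}
\sum_{j=1}^{N-1}E|\xi_j|\ge\frac{\epsilon N\sqrt m}6 .
\end{equation}

\paragraph{Step 4: what the seller can learn.} Fix $t$ in phase $j$, and let $F(\omega)=E[\chi_t\mid\omega]$. There are finitely many histories of offerings and choices, and their probabilities are smooth in $\omega$. So $F$ is smooth. Integration by parts gives $E[\omega_IF]=E[\frac12(1-\omega_I^2)\,\partial F/\partial\omega_I]$. Therefore
\[
E[\xi_j\chi_t]=\epsilon\,E[\eta\cdot\nabla F],\qquad\eta_I=\tfrac12\phi_I(j)(1-\omega_I^2)\in[0,\tfrac12].
\]
Fix $\omega$, and let a dot denote the derivative at $\omega$ in the direction $\eta$. For $i\le j$,
\[
\dot w_i=\epsilon\sum_I\eta_I\big(\phi_I(i)-\phi_I(i-1)\big).
\]
A nonzero term requires $I\supseteq[i-1,j]$, and it has absolute value at most $1/|I|$. There is at most one such term for each length. Thus $|\dot w_i|\le2\epsilon/(j-i+1)$.

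Let $p_i\le w_i$ be the conditional probability that a given customer buys premium product $i$. The directional derivative of the log-likelihood of her choice is
\[
\sum_i\frac{\dot w_i}{w_i}\big(1(\text{she buys premium product }i)-p_i\big).
\]
It has conditional mean zero and conditional variance at most $\sum_i\dot w_i^2/w_i$, where the sum is over the premium products already launched. The policy's own randomization does not depend on $\omega$. Premium product $i$ is available in at most $(j-i+1)d$ periods before $t$. So the score $\Psi$ of the history up to the choice of $\bS^t$ satisfies
\[
E[\Psi^2\mid\omega]\le\sum_{i\le j}(j-i+1)d\cdot\frac{4\epsilon^2}{(j-i+1)^2}\cdot2N\le8\epsilon^2T\sum_{n=1}^{N-1}\frac1n\le8\epsilon^2Tm\le\frac m{144}.
\]
Since $\eta\cdot\nabla F=E[\chi_t\Psi\mid\omega]$ and $|\chi_t|=1$, we conclude that $E[\xi_j\chi_t]\le\epsilon\sqrt m/12$.

Combining this with \eqref{e.mistake} and \eqref{e.size}, the regret averaged over $\omega$ is at least
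\[
\frac d{50}\,\epsilon N\sqrt m\Big(\frac16-\frac1{12}\Big)\ge\frac{\sqrt{Tm}}{43200}.
\]
Some $\omega$ attains at least this average. \done

\subsection{Proof of Corollary~\ref{C.minimax}}
If $L\le T^{1/4}$, then $L\log^2T\le C\sqrt T$, so $B(T,L)\le C\sqrt{T\log(2L)}$. If $L>T^{1/4}$, then $\log(2L)\ge\frac14\log T$. In this case $B(T,L)\le C\sqrt T\log T$ always, and $B(T,L)\le C\sqrt{T\log T}$ when $L\le\sqrt T/\log^{3/2}T$. Parts 1 and 3 now follow from Theorems~\ref{T.upper} and~\ref{T.lower}. For part 2, use the upper bound with $L=K$ and the lower bound with $L=\lfloor K/2\rfloor$. \done

\end{document}
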